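\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsfonts,a4wide}

\newtheorem{thm}{Theorem}

\def\E{{\mathbb E}}
\def\P{{\mathbb P}}
\def\eps{\epsilon}
\def\F{\overline F}

\begin{document}

\title[A corrected Gumbel limit theorem]{A short proof of a corrected Gumbel
limit theorem for a random difference equation with multipliers in $(0,1]$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $R_n=M_nR_{n-1}+q$, where $q>0$ and the $M_n$ are iid copies of a
non--degenerate variable $M$ with values in $(0,1]$ and right endpoint 1. A
theorem of Hitczenko states that the linearly normalized maxima of $(R_n)$
converge to the Gumbel law. We show that this is false in general, for
instance when $M$ is uniform on $\{1/2,1\}$. Under the same hypotheses we give
a short elementary proof that the Gumbel limit holds after a monotone, possibly
non--linear, normalization. We recover linear normalization under either of two
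regularity conditions on $M$ near 1. These cover the beta laws and the other
two examples to which the theorem was originally applied.
\end{abstract}

\maketitle

\section{Introduction}
This note concerns the random difference equation
\begin{equation}\label{rec}
R_n=M_nR_{n-1}+q,\qquad n\ge1,
\end{equation}
in which $q>0$ is a constant, the $M_n$ are iid copies of a variable $M\ge0$,
and $R_0$ is any real random variable independent of them. Put $\Pi_0=1$ and
$\Pi_k=M_1\cdots M_k$. If $\E\ln M<0$, then $R_n$ converges in distribution to
the perpetuity
\[R=q(\Pi_0+\Pi_1+\Pi_2+\cdots).\]
We write $\F(u)=\P(R>u)$ and $R_n^*=\max_{1\le k\le n}R_k$. In expressions such
as $MR+q$, which has the law of $R$, the two variables are taken independent.

When $\P(M>1)>0$ and Kesten's conditions hold, $\F$ decays like a power, and
de~Haan, Resnick, Rootz\'en and de~Vries \cite{dhrrdv} found a Fr\'echet limit
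for $R_n^*$. When $M\le1$ the tail is light and is known mostly on the
logarithmic scale \cite{gg,hw,kol}. Exact asymptotics are available when $M$ is
$\operatorname{Beta}(\alpha,1)$; see \cite{verber} and, for a recent
probabilistic treatment, \cite{ii}. For this light--tailed case Hitczenko
\cite[Theorem~1]{hit} stated that, under \eqref{ass} below, there are constants
$a_n>0$ and $b_n$ such that
\begin{equation}\label{lin}
\P(a_n(R_n^*-b_n)\le x)\to\exp(-e^{-x})\quad\mbox{for all real }x.
\end{equation}
His argument treats the associated iid sequence, verifies the mixing condition
$D(u_n)$, and obtains the extremal index $1-\P(M=1)$ from a theorem of
Rootz\'en.

That statement cannot be proved in the generality claimed, because it is false
(Theorem~\ref{counter}). We know of no earlier correction. The gap is in
\cite[Section~3.1]{hit}, where a quantile $u_n(x)$ of $R$ is written as a convex
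combination of two linear functions of $x$. The weights depend on $x$, so the
combination need not be linear, even asymptotically.

Theorem~\ref{main} gives what remains true under the original hypotheses: the
Gumbel limit with a monotone normalization, and Hitczenko's value of the
extremal index. Its proof needs no mixing condition, no tail asymptotics and no
result from extreme value theory. It reduces \eqref{lin} to a property of $\F$,
which Theorem~\ref{suff} establishes under additional assumptions on $M$.

The proof of Theorem~\ref{main} compares hitting and return times, as Hirata,
Saussol and Vaienti \cite{hsv} did for dynamical systems, and exploits
monotonicity. Pollak and Tartakovsky \cite{pt} used monotonicity to obtain
exponential limits for exit times of Harris recurrent chains. Kern and Sterk
\cite{ks} recently proved a uniform approximation of a similar kind, with a
periodic factor in the tail, for the maxima of certain bounded autoregressive
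sequences.

\section{Extremal behavior}
Our standing hypotheses are those of \cite{hit}:
\begin{equation}\label{ass}
\P(0<M\le1)=1,\quad M\mbox{ is non--degenerate},\quad
p_\delta:=\P(M>1-\delta)>0\ \mbox{ for all }\delta>0.
\end{equation}
They imply that $\E R=q/(1-\E M)<\infty$, that $\F(u)>0$ for all $u$, and that
\[\theta:=1-\P(M=1)>0.\]

\begin{thm}\label{main}
Assume \eqref{ass}. Then, as $n\to\infty$,
\begin{equation}\label{unif}
\sup_u\big|\P(R_n^*\le u)-\exp(-\theta n\F(u))\big|\to0.
\end{equation}
In particular, for every real $x$,
\begin{equation}\label{nonlin}
\P\big(-\ln\F(R_n^*)-\ln(\theta n)\le x\big)\to\exp(-e^{-x}).
\end{equation}
Constants $a_n>0$, $b_n$ satisfying \eqref{lin} exist if and only if there is a
positive function $\lambda$ such that
\begin{equation}\label{gn}
\lim_{u\to\infty}\frac{\F(u+x/\lambda(u))}{\F(u)}=e^{-x}
\quad\mbox{for all real }x.
\end{equation}
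One may then choose $b_n$ with $\theta n\F(b_n)=1$ and take $a_n=\lambda(b_n)$.
\end{thm}

Condition \eqref{gn} is Gnedenko's criterion for iid maxima
\cite[Theorem~1.6.2]{llr}. It does not follow from \eqref{ass}, even when $M$
has no atoms.

\begin{thm}\label{counter}
For the following laws of $M$, \eqref{ass} holds but no constants $a_n>0$,
$b_n$ satisfy \eqref{lin}, whatever $q$ and $R_0$ are:
\begin{itemize}
\item[(a)] every law with $\P(M=1)=p=1-\P(M=\rho)$, where $p,\rho\in(0,1)$;
\item[(b)] some law with a bounded, positive, non--increasing density on
$(0,1)$.
\end{itemize}
\end{thm}

\begin{thm}\label{suff}
Assume \eqref{ass} and one of the following conditions.
\begin{itemize}
\item[(A)] $p_\delta$ is regularly varying at $0$ with index $\beta>0$.
\item[(B)] $h(\delta):=-\ln p_\delta\to\infty$ as $\delta\to0$, and for small
$\delta>0$ the function $h$ is $C^2$, $h'<0$, and $hh''/(h')^2$ lies between
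two positive constants.
\end{itemize}
Then \eqref{gn} holds, and hence so does \eqref{lin}. Under {\rm(A)} one may
take $\lambda(u)=(\beta/q)\ln u$. Under {\rm(B)} one may take
$\lambda(u)=-h'(\delta)/u$, where $\delta$ is the small solution of
$\delta-h(\delta)/h'(\delta)=q/u$.
\end{thm}

Dividing \eqref{rec} by $q$, we assume in all proofs that $q=1$.

\section{Proof of Theorem~\ref{main}}
Let $R_k^y=R_k^0+\Pi_ky$ be the solution of \eqref{rec} started at $y$. For a
level $u$ put
\[g_n(y)=\P(R_1^y\le u,\dots,R_n^y\le u),\qquad g_n=\E g_n(R).\]
The function $g_n(y)$ is non--increasing in $y$, and $g_n$ is $\P(R_n^*\le u)$
for the stationary sequence. In this section $o(\cdot)$ refers to $u\to\infty$
and is \emph{uniform in $n$}. We show that
\begin{itemize}
\item[(i)] a fixed initial law may be replaced by the stationary one at the
cost of $o(1)$;
\item[(ii)] starting above $u$ multiplies the chance of staying below $u$ by
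about $\theta$;
\item[(iii)] consequently $g_{n+1}$ is close to $(1-\theta\F(u))g_n$.
\end{itemize}

We need two simple facts. First, $R_k^0$ has the law of
$\Pi_0+\dots+\Pi_{k-1}$, so $\P(R_k^y>t)\le\F(t)$ whenever $y\le0$. Second,
$R$ is ``new better than used'':
\begin{equation}\label{nbu}
\F(u+t)\le\F(u)\F(t),\qquad u,t\ge0.
\end{equation}
Indeed, split $\{R>u\}$ according to the first $k$ with
$\Pi_0+\dots+\Pi_k>u$. The $k$th piece is determined by $M_1,\dots,M_k$. On it
$R\le u+(1+M_{k+1}+M_{k+1}M_{k+2}+\cdots)$, and the bracket is a copy of $R$
independent of that piece.

\subsection{The initial value}
Fix $K>0$. Since $R_j^{-K}$ converges in law to the unbounded variable $R$,
there is a $j$ with $c:=\P(R_j^{-K}>K)>0$. Also $R_j^{-K}\ge-K$ always. A union
bound, the Markov property at time $j$ and monotonicity give
\[g_n(-K)-j\F(u)\le g_{n+j}(-K)\le\E g_n(R_j^{-K})
\le(1-c)g_n(-K)+cg_n(K).\]
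Hence $g_n(-K)-g_n(K)\le j\F(u)/c=o(1)$. As $K$ is arbitrary,
\begin{equation}\label{forget}
\E|g_n(Y_u)-g_n|=o(1)\quad\mbox{for every tight family }(Y_u).
\end{equation}

\subsection{Extremal index}
Let $(R_k)$ be stationary and let $\P'$ denote probability given $R_0>u$. Put
$m=\lceil u\rceil$ and $A=\{R_m^*\le u\}$. Since $\E R<\infty$, we have
$m\F(\eta u)\to0$ for every $\eta>0$.

Under $\P'$ the event $A$ requires $M_1<1$. Conversely, $A$ occurs if
$M_1\le1-2\eta$, $R_0\le(1+\eta)u$ and $R_k^0\le\eta u$ for $1\le k\le m$. By
\eqref{nbu}, therefore,
\[\theta\ge\P'(A)\ge\P(M\le1-2\eta)-(m+1)\F(\eta u).\]
Letting $u\to\infty$ and then $\eta\to0$ we get
\begin{equation}\label{escape}
\P'(A)\to\theta.
\end{equation}
Also by \eqref{nbu}, $\E'R_m\le\E R+(\E M)^m(u+\E R)$. This is bounded in $u$,
so the laws of $R_m$ under $\P'$ are tight. The Markov property and
\eqref{forget} now yield
\begin{equation}\label{return}
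\P'(R_n^*\le u)=\E'[g_{n-m}(R_m);A]=\theta g_{n-m}+o(1)=\theta g_n+o(1),
\qquad n\ge m,
\end{equation}
where the last step uses $0\le g_{n-m}-g_n\le m\F(u)$.

\subsection{The limit law}
By stationarity and \eqref{return}, for $n\ge m$,
\[g_n-g_{n+1}=\P(R_0>u,\ R_n^*\le u)=\F(u)(\theta g_n+o(1)).\]
Iterate this recursion. The errors sum to
$o(\F(u))\sum_{i\ge0}(1-\theta\F(u))^i=o(1)$, so
$g_n=(1-\theta\F(u))^{n-m}g_m+o(1)$. Since $1-g_m\le m\F(u)\to0$, we obtain
\[g_n=\exp(-\theta n\F(u))+o(1).\]
This also holds for $n<m$, where both sides are $1+o(1)$. By \eqref{forget} it
holds with $\P(R_n^*\le u)=\E g_n(R_0)$ in place of $g_n$, for any $R_0$.

Thus, given $\eps>0$, there is a $u_0$ such that the difference in \eqref{unif}
is at most $\eps$ for all $u\ge u_0$ and all $n$. For $u<u_0$ both terms are at
most $\eps+\exp(-\theta n\F(u_0))$, by monotonicity. This proves \eqref{unif}.

The function $\F$ is continuous. This is known \cite{air}, and we recall the
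classical argument. Otherwise the atoms of $R$ of largest mass would form a
finite non--empty set. By $R\stackrel d=MR+1$, the increasing map
$y\mapsto(y-1)/M$ would almost surely send this set into itself, and so fix its
points. Then $M$ would be degenerate.

Now \eqref{nonlin} follows from \eqref{unif} at the largest $u$ with
$\theta n\F(u)=e^{-x}$. Also by \eqref{unif}, \eqref{lin} is equivalent to
\begin{equation}\label{tail}
\theta n\F(b_n+x/a_n)\to e^{-x}\quad\mbox{for all real }x.
\end{equation}
Clearly \eqref{gn} gives \eqref{tail} with the stated constants. Conversely,
assume \eqref{tail}, which is locally uniform by monotonicity, and let
$n=\lfloor1/(\theta\F(u))\rfloor$. Then $\theta n\F(u)\to1$, so
$a_n(u-b_n)\to0$, and \eqref{gn} holds with $\lambda(u)=a_n$. \qed

\section{Proof of Theorem~\ref{counter}}
By Theorem~\ref{main} it is enough to show that \eqref{gn} fails.

\subsection{Two--point laws}
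Let $\tau_j$ be the number of indices $k\ge0$ with $\Pi_k=\rho^j$. The $\tau_j$
are iid with $\P(\tau_j>k)=p^k$ for $k=0,1,\dots$, and $R=\tau_0+Y$, where
$Y=\sum_{j\ge1}\rho^j\tau_j$. Put $\ell=\ln(1/p)$. If
$\operatorname{Re}z=\ell$, then
\begin{equation}\label{prod}
\E e^{zY}=\prod_{j\ge1}\frac{(1-p)e^{z\rho^j}}{1-pe^{z\rho^j}}
\end{equation}
is finite and non--zero, because the factors are finite, non--zero and
$1+O(\rho^j)$. (Take $z=\ell$ first, then use dominated convergence.) As
$n\to\infty$ through the integers,
\[p^{-n}\F(n+t)=\E\min\{p^{-n},p^{\lfloor t-Y\rfloor}\}\to
\Phi(t):=\E p^{\lfloor t-Y\rfloor}\in(0,\infty).\]
In particular $\F(n+1)/\F(n)\to p$. If \eqref{gn} held, this would force
$\lambda(n)\to\ell$, and hence $\Phi(t)=\Phi(0)e^{-\ell t}$. For
$z=\ell+2\pi i$ we would get $\int_0^1e^{zt}\Phi(t)\,dt=0$. But
$t\mapsto e^{zt}p^{\lfloor t\rfloor}$ has period 1, so by \eqref{prod}
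\[\int_0^1e^{zt}\Phi(t)\,dt=\E e^{zY}\int_0^1e^{zt}\,dt
=\frac{1-p}{pz}\,\E e^{zY}\ne0.\]
This proves (a).

\subsection{A law with a monotone density}
Let $u_j$ be the least solution of $\F(u_j)=2^{-j}$ and put $d_j=u_j-u_{j-1}$.
Condition \eqref{gn} implies $\lambda(u_j)(u_{j\pm1}-u_j)\to\pm\ln2$, and so
$d_{j+1}/d_j\to1$. We make this ratio exceed 2 infinitely often.

Let $M=(1-1/\kappa)U$, where $U$ is uniform on $(0,1)$ and $\kappa\ge2$ is an
independent integer variable with $\P(\kappa>k)=\eps_k$. Here $\eps_1=1$, and
the numbers $0<\eps_k\le\eps_{k-1}/2$ will be chosen in turn. Every such $M$
has a density of the required kind, and $\E R\le2$.

Fix $k\ge2$ and write $\eps=\eps_k=e^{-L}$. Below, $c$ and $C$ denote positive
constants that depend only on $k$ and $\eps_{k-1}$. We claim that
\begin{equation}\label{three}
\F(k+\eps)\le CL\eps,\qquad
\F(k-\eta)\ge e^{-C\ln^2\eta}\ \ \big(0<\eta\le\tfrac1{8k}\big),\qquad
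\F\big(k+\tfrac1{4k}\big)\ge c\eps.
\end{equation}
For the first bound take $l=\lceil2kL\rceil$. Outside an event of probability
at most $l\eps$ we have $M_1,\dots,M_l\le1-1/k$, and then $R\le k+\eps^2R'$
with $R'$ a copy of $R$. Markov's inequality gives $\F(k+\eps)\le(l+2)\eps$.
For the second take $l=\lceil k\ln(3k/\eta)\rceil$ and $k'=k-\eta/2$. With
probability at least $(c\eta)^l$ we have $M_1,\dots,M_l>1-1/k'$, and then
$R\ge k'(1-e^{-l/k})>k-\eta$. For the third, the events $M>1-\frac2{2k+1}$ and
$R>k-\frac1{8k}$ have probabilities at least $c\eps$ and $c$, and together they
give $MR+1>k+\frac1{4k}$.

Now let $L$ be large and let $j$ be the last index with $u_j\le k+\eps$. The
first bound in \eqref{three} gives $2^{-j}\le CLe^{-L}$. The second, with
$\eta=L^{-2}$, then gives $u_{j-1}>k-L^{-2}$, so $d_j\le2L^{-2}$. By the third,
$u_{j+i}>k+\frac1{4k}$ for some $i\ge1$ with $2^i\le CL$. If
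$d_{r+1}\le2d_r$ for all $j\le r<j+i$, then
\[\tfrac1{4k}-\eps\le u_{j+i}-u_j\le2^{i+1}d_j\le C/L.\]
Choose $L$ so large that this is impossible. Then, whatever
$\eps_{k+1},\eps_{k+2},\dots$ are, there is an $r$ with $u_r>k-1$ and
$d_{r+1}>2d_r$. Doing this for every $k$ proves (b). \qed

\section{Proof of Theorem~\ref{suff}}
In both cases $\theta=1$. We first control $\F$ near $u$ up to a crude factor,
and then use the recursion to sharpen this to \eqref{gn}. The crude lower bounds
come from prescribing the multipliers, as in \cite{gg,kol}. Limits are taken as
$u\to\infty$.

\subsection{Condition (A)}
The idea here is modelled on the ratio limit theorem of Kingman and Orey
\cite{ko}: a weight of size $e^{o(k)}$ cannot change the empirical law of $k$
iid variables. Fix $x$ and $c>|x|$, and put
\[\lambda=\beta\ln u,\quad k=\lceil\lambda^2\rceil,\quad v=u-k-c/\lambda,\quad
w=\lambda v,\quad V(s)=e^s\,\frac{\F(v+s/\lambda)}{\F(v)}.\]

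\emph{Crude bounds.} Let $0<\eta<1$ and let $y$ be large. If $MR>y$, then $R>y$
and either $M>1-y^{\eta-1}$ or $R>y+y^\eta$. If $R>y$ and $M>1-\eta/y$, then
$MR>y-\eta$. With \eqref{nbu} this gives
\begin{equation}\label{steps}
\F(y+1)\le\big(p_{y^{\eta-1}}+\F(y^\eta)\big)\F(y),\qquad
\F(y+1-\eta)\ge p_{\eta/y}\F(y).
\end{equation}
Here $\ln p_\delta\sim\beta\ln\delta$ as $\delta\to0$, and $\F$ decays at least
exponentially by \eqref{nbu}. Iterating \eqref{steps} from $y=v$ with $\eta$
small, we find that for each $\eps>0$ and all large $u$,
\begin{equation}\label{crude}
V(s)\le e^{\lambda+\eps s}\quad(s\ge0),\qquad
V(s)\ge e^{-2\lambda-\eps s}\quad(0\le s\le w).
\end{equation}

\emph{Reduction to an iid sum.} Let $S=-\ln\Pi_k$ and
$G(z)=\E\F(v+z/\lambda+vS)$ for $z\ge0$. There is a copy $R'$ of $R$,
independent of $S$, with $e^{-S}(k+R')\le R\le k+e^{-S}R'$. Fix $z,\eta>0$ and
put $y=v+z/\lambda$. The event $R>y+k$ implies $R'>ye^S\ge y+vS$. It is implied
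by $R'>y+(y+k)(e^S-1)$. On $\{vS\le2k\}$ this last threshold is
$y+vS+O(k^2/v)$, and $k^2/v=o(1/\lambda)$. The event $\{vS>2k\}$ contributes at
most $\F(y+2k)\le\F(k)\F(y+k)$ to $G(z+\eta)$. Hence
\begin{equation}\label{sandwich}
(1-o(1))G(z+\eta)\le\F(v+k+z/\lambda)\le G(z).
\end{equation}

Let $\xi_0,\dots,\xi_k$ be iid with the tilted law
$\P(\xi_0\in B)=\E[M^w;-w\ln M\in B]/\E M^w$. Then
\begin{equation}\label{tilt}
G(z)=\F(v)(\E M^w)^ke^{-z}W(z),\quad\mbox{where }
W(z)=\E V(z+\xi_1+\dots+\xi_k).
\end{equation}
By Karamata's theorem \cite[Theorem~1.7.1$'$]{bgt}, a distribution function on
$[0,\infty)$ that is regularly varying at $0$ with index $\beta$ has a
Laplace--Stieltjes transform regularly varying at $\infty$ with index $-\beta$.
Applied to $-\ln M$, this gives
\[\E e^{t\xi_0}=\E M^{(1-t)w}/\E M^w\to(1-t)^{-\beta},\qquad t<1.\]
So $\xi_0$ converges in law to the gamma distribution of shape $\beta$, and its
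mean stays bounded.

\emph{Symmetry.} Put $\Sigma=\xi_0+\dots+\xi_k$ and $Z=\E V(\Sigma)$. For some
constant $C$ we have $\P(\Sigma\le Ck)\ge1/2$. Since $\lambda=o(k)$ and
$k=o(w)$, \eqref{crude} shows that $Z\ge e^{-o(k)}$ and
$\E V(\Sigma)^2\le e^{o(k)}$.

Fix an interval $I\subset(0,\infty)$ of positive length. Let $\nu$ be the
fraction of $\xi_0,\dots,\xi_k$ lying in $I$ and let $\mu=\P(\xi_0\in I)$, which
has a positive limit. By symmetry $\E[W(\xi_0);\xi_0\in I]=\E[V(\Sigma)\nu]$.
Hoeffding's bound $\P(|\nu-\mu|>\eps)\le2e^{-2\eps^2k}$ and the Cauchy--Schwarz
inequality give
\[|\E[V(\Sigma)\nu]-\mu Z|\le\eps Z+e^{o(k)-\eps^2k}=(\eps+o(1))Z\]
for every $\eps>0$. Hence $\E[W(\xi_0)\mid\xi_0\in I]\sim Z$. By \eqref{tilt},
$e^{-z}W(z)$ is non--increasing. The choices $I=[z,z+\eta]$ and $I=[z-\eta,z]$,
with $0<\eta<z$, therefore give $e^{-\eta}-o(1)\le W(z)/Z\le e^\eta+o(1)$. Thus
$W(z)\sim Z$ for every $z>0$, and by \eqref{sandwich} and \eqref{tilt}
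\[\F(v+k+z/\lambda)\sim\F(v)(\E M^w)^kZe^{-z}.\]
The quotient of the cases $z=c+x$ and $z=c$ is \eqref{gn}.

\subsection{Condition (B)}
Here $c$ and $C$ are positive constants depending only on the law of $M$. The
function $s(\delta)=-h(\delta)/h'(\delta)$ satisfies $1+s'=hh''/(h')^2$, so it
is Lipschitz near $0$. Since $(\ln h)'=-1/s$ and $h\to\infty$, we have
$s(0+)=0$ and $s(\delta)\le C\delta$. Moreover $1+s'\ge c$, so for large $u$
the equation $\delta+s(\delta)=1/u$ has a unique small solution. For this
$\delta$ write $s=s(\delta)$ and $N=h(\delta)$. Then $N\to\infty$, $us\le1$,
and $\lambda:=\lambda(u)=N/(us)$. Put
\[T=\frac{R-u}{us},\qquad J=\frac{M-1+1/u}{s},\qquad\mbox{so that}\quad
T\stackrel d=MT+J.\]

For $j\ge-1$ we have $\P(J>j)=e^{-N\phi(j)}$, where $\phi(j)=h(1/u-sj)/N$ and
$h=\infty$ on $(-\infty,0]$. The function $\phi$ is convex,
$\phi(1)=\phi'(1)=1$, and $c\le\phi\phi''/(\phi')^2\le C$ where $\phi$ is
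finite. So $\phi/\phi'$ has a bounded derivative, and $c\le\phi''\le C$ on a
neighborhood of 1 that does not depend on $u$. On that neighborhood
\begin{equation}\label{near}
\phi(j)\le j+C(j-1)^2,\qquad|\phi'(j)-1|\le C|j-1|,
\end{equation}
and by convexity, for all $j\ge-1$,
\begin{equation}\label{far}
\phi(j)\ge j+c\,\omega(j),\quad\mbox{where }\omega(j)=\min\{(j-1)^2,|j-1|\}.
\end{equation}

\emph{Crude bound.} For $t\le0$ let $V(t)=e^{Nt}\P(T>t)$ and
$V^*(t)=\sup_{r\le t}V(r)\le1$. We show that
\begin{equation}\label{sup}
V^*(0)\le e^{o(N)}V(0).
\end{equation}
Fix a large integer $L$. If $t\le0$, then $T>t$ and $J>j$ imply $MT+J>t+j$, so
$\P(T>t+j)\ge e^{-N\phi(j)}\P(T>t)$. For $t\le-L$ apply this
$n=\lfloor-t\rfloor$ times with $j=-t/n\in[1,1+1/n]$. By \eqref{near} we get
$V(0)\ge e^{-CN/n}V(t)$, and so
\begin{equation}\label{left}
V^*(-L)\le e^{CN/L}V(0).
\end{equation}

Next let $-L\le t\le0$; the estimates below are uniform in such $t$. Put
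$v=u+ust\ge u-L$ and $D=t-(t-J)/M$. The event $MT+J>t$ is the event $T>t-D$,
so
\begin{equation}\label{mean}
V(t)=\E[e^{ND}V(t-D)].
\end{equation}
The part $D\le0$ contributes at most $e^{Nt}\P(R>v,\ MR+1>v)$, which is
$o(V(t))$ by \eqref{escape} with $\theta=1$. The condition $D>0$ is equivalent
to $M>1-1/v$. Since $J=MD+(1-M)t$, it follows from \eqref{far} that for
$j\ge0$
\[\P(D>j)\le\P\big(J>j-(j+L)/v\big)
\le\exp\big\{-N\big(j+c\,\omega(j)-C(j+L)/v\big)\big\}.\]
Integration by parts now gives, for each $\eta\in(0,1)$ and some $c_\eta>0$,
\begin{equation}\label{moments}
\E[e^{ND};D>0]\le e^{o(N)},\qquad
\E[e^{ND};D>0,\ |D-1|>\eta]\le e^{-c_\eta N}
\end{equation}
for large $u$. With $\eta=1/2$, \eqref{mean} and \eqref{moments} yield
$V(t)\le\frac12V^*(t)+e^{o(N)}V^*(t-\frac12)$. Taking suprema over
$[t-\frac12,t]$ we obtain $V^*(t)\le e^{o(N)}V^*(t-\frac12)$ for
$\frac12-L\le t\le0$. Use this $2L$ times and then \eqref{left}. Since $L$ is
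arbitrary, \eqref{sup} follows.

\emph{A change of variable.} Take $t=0$ in \eqref{mean}. By \eqref{sup} and
\eqref{moments}, the values $|D-1|>\eta$ contribute $o(V(0))$. Here $J=MD$,
and $M>1-1/u$ when $D>0$. So for every small $\eta>0$,
\[\F(u)\sim\int_B\F\Big(\frac{u-1}y\Big)f(y)\,dy,\]
where $f$ is the density of $M$ near 1 and $B$ is the interval of values of $M$
for which $|J-1|\le\eta$. Let $x$ stay bounded and put
$\sigma=1+x/(\lambda(u-1))$. Then
\[\F(u+x/\lambda)=\E\F\Big(\frac{\sigma(u-1)}M\Big)
\ge\int_B\F\Big(\frac{u-1}y\Big)\sigma f(\sigma y)\,dy.\]
Replacing $y\in B$ by $\sigma y$ shifts $J$ by $(x+o(1))/N$, and $J$ has
density $N\phi'e^{-N\phi}$. By \eqref{near}, therefore,
$\sigma f(\sigma y)/f(y)=e^{-x+O(\eta)+o(1)}$ on $B$. Letting $\eta\to0$ we get
\begin{equation}\label{lower}
\F(u+x/\lambda(u))\ge(e^{-x}-o(1))\F(u),\quad\mbox{locally uniformly in }x.
\end{equation}

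Finally let $\tilde u=u+x/\lambda(u)$. Then $1/\tilde u-1/u=o(s)$, so the
corresponding solution $\tilde\delta$ is $\delta+o(s)$, and \eqref{near} gives
$\lambda(\tilde u)\sim\lambda(u)$. Thus
$u=\tilde u-(x+o(1))/\lambda(\tilde u)$, and \eqref{lower} at $\tilde u$ gives
the opposite inequality. This proves \eqref{gn}. \qed

\section{Remarks}
{\bf1.} Condition (A) holds for every $\operatorname{Beta}(\alpha,\beta)$ law,
and so covers the Vervaat perpetuities and the Dickman distribution. It does
not require a density. Under (A), \eqref{steps} gives
$-\ln\F(u)\sim(\beta/q)u\ln u$, so the constants of Theorem~\ref{main} satisfy
\[a_n\sim\frac\beta q\ln\ln n,\qquad b_n\sim\frac{q\ln n}{\beta\ln\ln n}.\]
For beta laws these orders of magnitude appear in \cite[Remark~2]{hit}.

{\bf2.} Suppose that for small $\delta$ the density of $1-M$ is
$f(\delta)=Ke^{-g(\delta)}$, where $g$ is $C^2$, $g'<0$, and, as $\delta\to0$,
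$g\to\infty$ and $gg''/(g')^2\to\gamma\in(0,\infty)$. Integration by parts and
l'H\^opital's rule give
\[\frac f{|g'|}-p_\delta=\int_0^\delta\frac{fg''}{(g')^2}
\sim\frac{\gamma f}{g|g'|}.\]
Hence $h'\sim g'$, $h\sim g$ and $h''/(h')^2=1-p_\delta|g'|/f\sim\gamma/g$, so
(B) holds. This covers the examples in \cite[Remarks~3 and~4]{hit}. They are
$g(\delta)=(1-(1-\delta)^r)^{-1/(r-1)}$ with $r>1$, for which $\gamma=r$, and
$g(\delta)=\int_\delta^1t^{-1}e^{1/t}\,dt$, for which $\gamma=1$.

{\bf3.} Conditions (A) and (B) are only claimed to be sufficient. We do not
have a necessary and sufficient condition for \eqref{lin} stated directly in
terms of the law of $M$.

\end{document}
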